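# Generalization Analysis for Littlestone Classes under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for dependent data usually assume β-mixing, which allows the sample to be coupled with an independent one. Strong (α-)mixing provides no such coupling, and the known rates for it require sup-norm covers, brackets, or a known marginal. We show that online learnability suffices, and we determine its price. First, every class of Littlestone dimension $d$ satisfies a distribution-free uniform convergence bound under strong mixing at any rate, without stationarity. Second, when $\alpha(g)\le e^{-g/\tau}$, the worst-case sample complexity of agnostic learning is $\tilde\Theta(\tau(2^d/\varepsilon+1/\varepsilon^2))$, and empirical risk minimization attains it. Third, the exponential dependence on $d$ persists at every positive mixing rate. It holds for all learners on identically distributed data, and for uniform convergence on stationary data. We also obtain a uniform central limit theorem for Littlestone classes under geometric strong mixing.

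## 1 Introduction

Many learning systems are trained on one trajectory, such as a time series or the output of a sampler. Learning is possible because distant parts of the trajectory are nearly independent, and there are two standard ways to say so. *Strong mixing* (Rosenblatt 1956) asks that each past event be nearly independent of each future event. The more demanding *β-mixing* asks that the joint law of past and future be close to a product law in total variation. The difference is large in high dimension. Consider a process with infinitely many independent coordinates, each a stationary Gaussian autoregression with coefficient $\lambda\in(0,1)$. Its strong mixing coefficient at lag $g$ is at most $\lambda^g$. Its β-mixing coefficient equals one at every lag, since averaging over coordinates reveals the correlation.

Earlier work on generalization from such data is of three kinds.

- The first assumes β-mixing and replaces blocks of the sample by independent copies. This transfers VC theory, Rademacher bounds and uniform central limit theorems to dependent data (Yu 1994; Arcones and Yu 1994; Karandikar and Vidyasagar 2002; Mohri and Rostamizadeh 2008). The online-to-batch conversion of Agarwal and Duchi (2013) also assumes β-mixing or more.
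- The second allows strong mixing and reduces the class to finitely many fixed functions. It uses sup-norm covers (Modha and Masry 1996; Steinwart and Christmann 2009), brackets (Andrews and Pollard 1994), or a known marginal (Vidyasagar 2005). Sup-norm covering numbers and bracketing numbers can be arbitrarily large for classes of Littlestone dimension two.
- The third assumes only ergodicity. Adams and Nobel (2010) prove uniform convergence for every VC class and each fixed stationary ergodic process. Their theorem gives no sample size that works for all processes with a given mixing rate.

How much of the distribution-free theory survives under strong mixing is a question that goes back to Yu (1994) and Vidyasagar (2003). We settle it for online learnable classes, that is, classes of finite Littlestone dimension. A mistake bound does not answer it directly. The online learner's hypothesis depends on the past, and its error on a future example is a joint event of past and future that strong mixing does not control.

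Our analysis splits the generalization error into a *center error*, on a finite cover of the class, and a *residual error*, inside each cell of the cover. The residual error is the difficult part. We attach a short list of sets to every time interval, and show that a large residual error forces two adjacent intervals to list exactly the same set. Strong mixing does control this event, because equality is an average of products of random signs. For the lower bounds, we construct a strongly mixing sequence of exponentially many points that all lie in one low-dimensional subspace.

Several ingredients come from earlier work. Li et al. (2015) use a two-layer cover, with a distributional first layer and a sample-dependent second layer, for β-mixing data. Our lists use the tournament step of Bun, Livni and Moran (2020), with a count in the spirit of Ghazi et al. (2021). The lower bound resembles the recursive generator of Impagliazzo, Nisan and Wigderson (1994). Its analysis uses a case of the colored-walk bound of Dikstein and Dinur (2019), which we reprove. We know of no earlier rate under strong mixing that depends on the class only through a combinatorial dimension.

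## 2 Learning Framework

This section describes the data, the classes and the learning problem. Table 1 collects the notation.

### 2.1 Strongly Mixing Sequences

For σ-fields $\mathcal A,\mathcal B$, put
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\Pr(A\cap B)-\Pr(A)\Pr(B)|\le \tfrac14 .$$
For a random sequence $(Z_t)$, put
$$\alpha(g)=\sup_t\alpha\big(\sigma(Z_s:s\le t),\ \sigma(Z_s:s\ge t+g)\big).$$
A *mixing rate* is a positive function $\bar\alpha$ with $\bar\alpha(g)\to0$. A sequence has this rate if $\alpha(g)\le\bar\alpha(g)$ for all $g\ge1$. The *geometric* rate is $e^{-g/\tau}$, where $\tau$ is a positive integer.

Stationarity is assumed only where stated. We write
$$P_nf=\frac1n\sum_{t=1}^n f(Z_t),\qquad \bar Pf=\mathbb E P_nf .$$

### 2.2 Littlestone Classes

All classes are countable families of measurable $\{0,1\}$-valued functions, which we identify with sets. A class $V$ *shatters* a complete binary tree of points if each root-to-leaf sequence of labels is realized by a member of $V$. The Littlestone dimension $\operatorname{Ldim}V$ is the largest depth of a shattered tree, with $\operatorname{Ldim}\emptyset=-1$. It equals the optimal deterministic online mistake bound, and it is at least the VC dimension (Littlestone 1988).

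Let $V_{z\to y}=\{f\in V:f(z)=y\}$. If $V$ is nonempty and of finite dimension, at most one of $V_{z\to0}$ and $V_{z\to1}$ has the same dimension as $V$. Throughout, $d\ge1$ is an integer.

### 2.3 Empirical Risk Minimization

The learner sees $Z_t=(X_t,Y_t)$ for $t\le n$. The risk of a fixed predictor is
$$R(h)=\frac1n\sum_{t=1}^n\Pr(h(X_t)\ne Y_t).$$
This is the usual risk when the examples are identically distributed. The excess risk of an output $\hat h$ over a class $\mathcal H$ is $R(\hat h)-\inf_{h\in\mathcal H}R(h)$. The sequence is *realizable* if some $h\in\mathcal H$ has zero risk.

Empirical risk minimization (ERM) returns any member of $\mathcal H$ with the fewest training errors. We analyze it through the loss class
$$\mathcal F=\{(x,y)\mapsto \mathbf 1[h(x)\ne y]:h\in\mathcal H\},$$
which has the same Littlestone dimension as $\mathcal H$.

Let $n^*(d,\varepsilon,\bar\alpha)$ be the least $n_0$ with the following property. For every $n\ge n_0$ and every class of dimension at most $d$, some learner has expected excess risk at most $\varepsilon$ on all sequences of length $n$ and rate $\bar\alpha$. Learners may be randomized and improper.

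## 3 Generalization Analysis under Strong Mixing

We first decompose the error and bound its two parts. We then combine the bounds and test their sharpness on classes of linear subspaces. All proofs are in the appendix.

Until Section 3.3, the domain is finite and $Z_1,\dots,Z_m$ is a sequence with $\alpha(1)\le\alpha$. Such sequences will arise by subsampling. Write $S(f)=\sum_{i\le m}f(Z_i)$ and $\mu(f)=\mathbb ES(f)$.

**Theorem 3.1.** *Let $\operatorname{Ldim}\mathcal F\le d$ and $0<\eta\le1$. There are at most $(30/\eta)^d$ nonrandom centers $c\in\mathcal F$, each with a nonrandom class $\mathcal D_c$, such that:*

1. *$\operatorname{Ldim}\mathcal D_c\le d$, and $\mu(A)\le m\eta$ for all $A\in\mathcal D_c$;*
2. *every $f\in\mathcal F$ has a center $c$ with $f\triangle c\in\mathcal D_c$, and*
$$|S(f)-\mu(f)|\le |S(c)-\mu(c)|+\max_{A\in\mathcal D_c}S(A)+m\eta. \tag{1}$$

The first term on the right of (1) is the center error. The second is the residual error.

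### 3.1 Error Bound for the Centers

A partial sum of zeros and ones takes few values. For one fixed set, we can therefore remove the dependence one step at a time.

**Theorem 3.2.** *For every fixed set $c$, every $x>0$ and every integer $b\ge1$,*
$$\Pr\big(|S(c)-\mu(c)|>\sqrt{2\mu(c)x}+x\big)\le2e^{-x}+m^2\alpha, \tag{2}$$
$$\Pr(S(c)\ge b)\le\mu(c)^b+m^2\alpha. \tag{3}$$

### 3.2 Error Bound for the Residuals

Fix an integer $b\ge1$ and a class $\mathcal D$ with $\operatorname{Ldim}\mathcal D\le d$ and $\mu(A)\le m\eta$ for all $A\in\mathcal D$. The size of $\mathcal D$ is unrestricted, so a union bound over (3) is not available. We define the lists first and then derive the bound from them.

#### Lists of an Interval

The *core* of a nonempty class $V$ is
$$\operatorname{core}(V)=\{z:\operatorname{Ldim}V_{z\to1}=\operatorname{Ldim}V\}.$$
It is a version of Littlestone's optimal predictor. A *hit* of a set $A$ is an index $i$ with $Z_i\in A$. Fix an ordering of the domain.

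**Definition 3.3.** Let $I\subseteq\{1,\dots,m\}$ be an interval in which $A\in\mathcal D$ has exactly $b2^j$ hits. Define $V(A,I)\subseteq\mathcal D$ recursively.

- If $j=0$, it consists of the members that agree with $A$ on $Z_i$ for all $i\in I$.
- If $j\ge1$, cut $I$ just after hit number $b2^{j-1}$ into $I_1$ and $I_2$, and put $V_k=V(A,I_k)$. If $V_1$ and $V_2$ have equal cores, let $V(A,I)=V_1\cap V_2$. Otherwise take the first point $z$ at which the cores differ, and let $V(A,I)=(V_1\cap V_2)_{z\to A(z)}$.

The *list* $\mathcal L(I)$ is the set of cores of all the classes $V(A,I)$ so defined.

**Lemma 3.4.** *Put $\Lambda=(2m+1)^d$.*

1. *The list $\mathcal L(I)$ is a function of $(Z_i)_{i\in I}$ and has at most $\Lambda$ members.*
2. *Each $h\in\mathcal L(I)$ satisfies $\mu(h)\le2^dm\eta$ and $S(h)\ge b$.*
3. *If some $A\in\mathcal D$ has $S(A)\ge b2^{d+1}$, then two adjacent disjoint intervals have intersecting lists.*

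#### Uniform Bound for the Residuals

Independent lists rarely intersect, since a set in the first list has small measure while a set in the second has $b$ hits. Random signs show that the dependence between the lists changes this probability very little.

**Theorem 3.5.** *For $\mathcal D$ as above,*
$$\Pr\Big(\max_{A\in\mathcal D}S(A)\ge b2^{d+1}\Big)\le m^3\Lambda\Big[(2^dm\eta)^b+(m^2+4\Lambda)\alpha\Big].$$

*Remark 1.* The lists occur only in the analysis. ERM needs no knowledge of them, of the marginals, or of the mixing rate.

### 3.3 The Total Error Bound

We now return to an arbitrary domain and a sequence of length $n$. Applying Theorems 3.1, 3.2 and 3.5 along arithmetic progressions gives the main upper bound.

**Theorem 3.6.** *Let $\operatorname{Ldim}\mathcal F\le d$, let $m,g$ be positive integers with $mg\le n$, and put $L=32d\ln(2m)$. There is a random variable $\Delta\ge0$ such that*
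$$|P_nf-\bar Pf|\le\sqrt{\frac{L\,\bar Pf}{m}}+\Delta\qquad\text{for all }f\in\mathcal F,$$
*and*
$$\mathbb E\Delta\le\frac{L+d2^{d+2}+2}{m}+(2m)^{22d}\alpha(g).$$
*The expected excess risk of ERM is at most $2\sqrt{L/m}+2\mathbb E\Delta$. On realizable sequences it is at most $L/m+2\mathbb E\Delta$.*

Three points follow from the theorem. 1) Choosing first $m$ and then $g$ shows that $n^*(d,\varepsilon,\bar\alpha)$ is finite for every mixing rate, however slow. 2) The bound is independent of the domain and the marginals. 3) At the geometric rate, $g=O(\tau d\ln n)$ suffices, and the factor $2^d$ multiplies only a term of order $(\ln n)/n$.

The third point lets us recover the usual $n^{-1/2}$ limit.

**Corollary 3.7.** *Let $(Z_t)$ be stationary with marginal $P$ and a geometric mixing rate. If $\operatorname{Ldim}\mathcal F<\infty$, then $\sqrt n(P_n-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process.*

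*Remark 2.* Brackets cannot give Theorem 3.6. Consider the lines of a projective plane over $\mathbb F_q$, a classical example (Alon, Haussler and Welzl 1987) with Littlestone dimension two. By (6) and Chebyshev's inequality, a set containing at most half the points contains at most a $1/q$ fraction of the lines. For $q\ge4$, at least $q$ brackets of width $1/4$ are therefore needed under the uniform distribution.

*Remark 3.* The two approaches can be combined. Suppose every $f$ lies between two members $l\le u$ of a fixed class of dimension $d$, with $\bar P(u-l)\le\varepsilon$. Applying Theorem 3.6 to that class gives $\sup_f|P_nf-\bar Pf|\le\varepsilon+\sqrt{L/m}+\Delta$.

### 3.4 Application to Linear Subspaces

Linear subspaces over large finite fields show that the factor $2^d$ is needed.

Fix integers $k\ge1$, $J\ge0$ and $M>k+J$. A *subspace tree* in $\mathbb F_q^M$ is a complete binary tree of depth $J$, labeled as follows. The root carries a uniformly random subspace of dimension $k+J$. The children of each node carry independent uniformly random hyperplanes of their parent. Its $2^J$ leaves are uniformly distributed $k$-dimensional subspaces, and all of them lie in the root.

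**Lemma 3.8.** *Read from left to right, the leaves satisfy $\alpha(1)\le(J+1)^2q^{-1/2}$.*

We use the leaves as positive examples. They then fail to span the target for exponentially many steps.

**Theorem 3.9.** *For every $d\ge2$ and every mixing rate, there is a finite class of Littlestone dimension at most $d$ with the following property. If $n\le2^{d-2}$, every learner has expected risk at least $1/3$ on some realizable, identically distributed sequence of that rate.*

This sequence need not be stationary, because position in the tree matters. To obtain a stationary example, we start a new tree at every time step and observe all the active trees together.

**Theorem 3.10.** *Let $d\ge6$ and $n=2^{\lfloor(d-1)/5\rfloor}$. For every mixing rate, there are a stationary process of that rate and a finite class $\mathcal F$ with $\operatorname{Ldim}\mathcal F\le d$ such that*
$$\Pr\Big(\sup_{f\in\mathcal F}|P_nf-\bar Pf|\ge0.9\Big)\ge0.9.$$

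Theorems 3.6 and 3.9 lead to the sample complexity at the geometric rate.

**Corollary 3.11.** *There are universal constants $c,C,\varepsilon_0>0$ such that, for $d\ge2$, $\varepsilon\le\varepsilon_0$ and $\bar\alpha(g)=e^{-g/\tau}$,*
$$c\,\tau\Big(\frac{2^d}{\varepsilon}+\frac1{\varepsilon^2}\Big)\le n^*(d,\varepsilon,\bar\alpha)\le C\,\tau\Big(\frac{2^d}{\varepsilon}+\frac1{\varepsilon^2}\Big)\Big(d+\ln\frac1\varepsilon\Big)^4.$$
*For realizable sequences, both bounds hold with the term $1/\varepsilon^2$ removed. ERM attains both upper bounds.*

The two sides differ by a factor polylogarithmic in $2^d/\varepsilon$. For independent data, $O(d/\varepsilon^2)$ examples suffice.

## 4 Conclusion and Future Work

We have shown that every Littlestone class is learnable from strongly mixing data, with a sample size that depends only on the dimension, the accuracy and the mixing rate. At the geometric rate we determined the worst-case sample complexity up to logarithmic factors. It is exponential in the dimension, even though each fixed class still obeys a uniform central limit theorem.

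Two questions remain. Finite Littlestone dimension is not necessary, as thresholds and Remark 3 show, and we have not characterized all learnable classes. Also, our lower bound for stationary processes concerns uniform convergence. We do not know whether some learner can exploit stationarity to use a number of examples polynomial in $d$.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $\alpha(g),\ \bar\alpha(g)$ | mixing coefficient and prescribed mixing rate |
| $\mathcal H,\ \mathcal F,\ d$ | hypothesis class, function class, bound on the dimension |
| $n,\ m,\ g$ | sample size, subsample size, spacing |
| $P_n,\ \bar P$ | empirical measure and average marginal |
| $S(f),\ \mu(f)$ | number of hits in a subsample and its expectation |
| $c,\ \mathcal D_c$ | a center and its residual class |
| $\mathcal L(I),\ \Lambda$ | list of an interval and the bound on its size |

## Appendix A: Proofs of the Upper Bounds

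If $U$ and $U'$ take values in $[0,1]$ and are measurable with respect to $\mathcal A$ and $\mathcal B$, then
$$|\operatorname{Cov}(U,U')|\le\alpha(\mathcal A,\mathcal B). \tag{4}$$
This follows by writing $U=\int_0^1\mathbf 1[U>s]\,ds$, and likewise for $U'$. For variables in $[-\Lambda,\Lambda]$, rescaling gives the bound $4\Lambda^2\alpha(\mathcal A,\mathcal B)$.

### Proof of Theorem 3.1

Haussler (1995) shows that, under any probability measure, an $\eta$-separated subset in $L_1$ of a class of VC dimension at most $d$ has at most $e(d+1)(2e/\eta)^d$ members. This is at most $(30/\eta)^d$.

Take a maximal such subset for the probability measure $\mu/m$ as the set of centers. Assign each $f$ to a center within distance $\eta$, and let $\mathcal D_c=\{f\triangle c:f\text{ is assigned to }c\}$. Symmetric difference with a fixed set preserves Littlestone dimension. Inequality (1) is the triangle inequality. ∎

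### Proof of Theorem 3.2

Put $B_i=c(Z_i)$ and $S_i=B_1+\dots+B_i$. The pair $(S_{i-1},B_i)$ takes at most $2i$ values. Each has probability within $\alpha$ of its probability under the product of the marginals. Hence the law of $S_i$ is within total variation $i\alpha$ of the convolution of the laws of $S_{i-1}$ and $B_i$.

Convolution does not increase total variation. By induction, $S_m$ is within $m^2\alpha$ of a sum $\tilde S$ of independent Bernoulli variables with the same means. Bernstein's inequality for $\tilde S$ gives (2). A union bound over sets of $b$ indices gives $\Pr(\tilde S\ge b)\le\mu(c)^b$, and hence (3). ∎

### Proof of Lemma 3.4

We use three facts about a nonempty class $V$ of dimension $r\le d$.

**(a)** *If the label $y$ disagrees with $\operatorname{core}(V)$ at $z$, then $\operatorname{Ldim}V_{z\to y}<r$.* For $y=1$ this is the definition. For $y=0$, the class $V_{z\to1}$ has dimension $r$, so $V_{z\to0}$ does not.

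**(b)** *The core contains the intersection of all members of $V$, and it is contained in a union of $2^r$ members.* The first claim is immediate. For the second, choose one member for each leaf of a shattered tree of depth $r$. If $z$ lies in none of them, then $V_{z\to0}$ shatters that tree, so $z\notin\operatorname{core}(V)$.

**(c)** *A deterministic procedure making at most $T$ adaptive membership queries to a member of $V$ has at most $(T+1)^d$ possible answer sequences* (Ben-David, Pál and Shalev-Shwartz 2009). Predict each answer by the core of the members consistent with the previous answers. By (a), at most $d$ predictions are wrong. Their positions determine the answer sequence, and $\sum_{i\le d}\binom Ti\le(T+1)^d$.

For part 1, fix $(Z_i)_{i\in I}$. To compute $V(A,I)$, first query $A$ on these points. The answers determine $j$ and all the cuts. The recursion then makes at most $2^j-1\le m$ further queries, each determined by the data in $I$ and the earlier answers. The class $V(A,I)$ consists of the members of $\mathcal D$ that agree with all the answers. Apply (c) with $T=2m$.

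For part 2, note that $A\in V(A,I)$, and that every member of $V(A,I)$ has the same hits in $I$ as $A$. Both claims now follow from (b).

For part 3, suppose that the lists of adjacent intervals never intersect. We claim that $\operatorname{Ldim}V(A,I)\le d-j$ whenever $A$ has $b2^j$ hits in $I$. This is clear for $j=0$.

For $j\ge1$, the cores of $V_1$ and $V_2$ belong to adjacent lists, so they differ at the chosen point $z$. The label $A(z)$ disagrees with one of them, say that of $V_k$. By (a) and induction,
$$\operatorname{Ldim}V(A,I)\le\operatorname{Ldim}(V_k)_{z\to A(z)}\le d-j.$$

If $S(A)\ge b2^{d+1}$, some interval contains exactly $b2^{d+1}$ hits of $A$. The claim makes $V(A,I)$ empty, although it contains $A$. This is a contradiction. ∎

### Proof of Theorem 3.5

Fix adjacent disjoint intervals with lists $\mathcal L_1$ and $\mathcal L_2$. Give each subset $h$ of the domain an independent uniform sign $\sigma_h$, independently of the data. Put $U_k=\sum_{h\in\mathcal L_k}\sigma_h$.

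For fixed signs, $U_1$ and $U_2$ are functions of the two intervals and are bounded by $\Lambda$. By (4), their covariance is at most $4\Lambda^2\alpha$. Averaging over the signs removes all cross terms and gives
$$\mathbb E|\mathcal L_1\cap\mathcal L_2|\le\sum_h\Pr(h\in\mathcal L_1)\Pr(h\in\mathcal L_2)+4\Lambda^2\alpha.$$

By Lemma 3.4(2) and (3), every $h$ satisfies
$$\Pr(h\in\mathcal L_2)\le(2^dm\eta)^b+m^2\alpha.$$
Also $\sum_h\Pr(h\in\mathcal L_1)\le\Lambda$. The two lists therefore intersect with probability at most
$$\Lambda\big[(2^dm\eta)^b+(m^2+4\Lambda)\alpha\big].$$
Sum over the at most $m^3$ pairs of adjacent intervals and apply Lemma 3.4(3). ∎

### Proof of Theorem 3.6

Define
$$\Delta=\sup_{f\in\mathcal F}\Big(|P_nf-\bar Pf|-\sqrt{L\bar Pf/m}\Big)_+.$$
By monotone convergence, it suffices to bound $\mathbb E\Delta$ for finite $\mathcal F$. Replacing $z$ by $(f(z))_{f\in\mathcal F}$ then makes the domain finite. It increases neither the dimension nor the mixing coefficients. Put $K=d2^{d+2}$.

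**One subsequence.** Consider a sequence of length $u$ with $\alpha(1)\le\alpha$, and put $x=16d\ln u$. We claim that, except with probability $2/u+u^{22d}\alpha$,
$$|S(f)-\mu(f)|\le\sqrt{2x\mu(f)}+2x+K\qquad\text{for all }f. \tag{5}$$
This is trivial if $u<K$, so assume $u\ge K\ge8$.

Take $\eta=u^{-12}$ and $b=2d$. There are at most $u^{14d}$ centers, and
$$\Lambda\le u^{2d},\qquad 2^du\eta\le u^{-10},\qquad b2^{d+1}=K.$$
By (2), all center errors are at most $\sqrt{2x\mu(c)}+x$, except with probability
$$2u^{-2d}+u^{14d+2}\alpha.$$
By Theorem 3.5, all residual errors are at most $K-1$, except with probability
$$u^{16d+3}\big(u^{-20d}+5u^{2d}\alpha\big)\le 1/u+5u^{21d}\alpha.$$
These two probabilities sum to at most $2/u+u^{22d}\alpha$.

Finally, $\mu(c)\le\mu(f)+1$ for the center $c$ of $f$. Since $x\ge2$, we have $\sqrt{2x\mu(c)}\le\sqrt{2x\mu(f)}+x$. Substitution in (1) proves (5).

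**The whole sequence.** Each residue class modulo $g$ contains at least $m$ of the indices $1,\dots,n$. Cut each class into consecutive runs with lengths in $[m,2m)$. There are at most $n/m$ runs, and each has lag-one coefficient at most $\alpha(g)$.

Apply (5) to every run, noting that $2x\le L$. On a run where (5) fails, bound the deviation by the length of the run. Summing and using Cauchy–Schwarz for the square roots gives
$$|P_nf-\bar Pf|\le\sqrt{\frac{L\bar Pf}{m}}+\frac{L+K}{m}+W,$$
where $W$ is the fraction of indices in failed runs. Since $\mathbb EW\le2/m+(2m)^{22d}\alpha(g)$, the bound on $\mathbb E\Delta$ follows.

The excess risk of ERM is at most twice the uniform deviation. In the realizable case its empirical risk is zero almost surely. Its risk then satisfies $R\le\sqrt{LR/m}+\Delta\le R/2+L/(2m)+\Delta$. ∎

### Proof of Corollary 3.7

Constants here may depend on $d$ and $\tau$. Put $G_n=\sqrt n(P_n-P)$ and $\rho(f,f')=P|f-f'|$.

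The central limit theorem for bounded stationary sequences with summable strong mixing coefficients (Ibragimov 1962) gives finite-dimensional Gaussian limits. Haussler's bound gives $2^{-i}$-covers $T_i\subseteq\mathcal F$ with $|T_i|\le(30\cdot2^i)^d$. It therefore suffices to prove asymptotic $\rho$-equicontinuity (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.7).

We use the following case of Andrews and Pollard (1994, Lemma 3.1). Let $Q$ be a positive even integer. If centered variables $\xi_t$ have the geometric mixing rate, $|\xi_t|\le1$ and $\mathbb E\xi_t^2\le s^4$, then
$$\mathbb E\Big|\sum_{t\le n}\xi_t\Big|^Q\le C_{Q,\tau}\sum_{l=1}^{Q/2}(ns^2)^l.$$
With $Q=16d$, this gives $\|G_n(f-f')\|_Q\le Cr^{1/4}$ whenever $\rho(f,f')\le r$ and $r\ge n^{-2}$.

Let $k$ be the least integer with $2^k\ge\ln^3n$. Let $\pi_kf$ be a nearest point to $f$ in $T_k$. For $i<k$, let $\pi_if$ be a nearest point to $\pi_{i+1}f$ in $T_i$, with ties broken by a fixed rule.

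For each $c\in T_k$, apply Theorem 3.6 to the classes $\{f(1-c):f\in\mathcal F\}$ and $\{(1-f)c:f\in\mathcal F\}$. Both have dimension at most $d$. Take $g=\lceil\tau(22d+1)\ln(2n)\rceil$ and $m=\lfloor n/g\rfloor$, so that $L/m$ and $\mathbb E\Delta$ are $O(\ln^2n/n)$.

If $c=\pi_kf$, then $f-c=f(1-c)-(1-f)c$, and both terms have mean at most $2^{-k}$. Hence
$$\mathbb E\sup_f|G_n(f-\pi_kf)|\le C2^{-k/2}\ln n+C|T_k|\frac{\ln^2n}{\sqrt n}\longrightarrow0.$$

There are at most $|T_{i+1}|$ links $\pi_{i+1}f-\pi_if$. By the moment bound, the expected maximum of $|G_n|$ over them is at most $C|T_{i+1}|^{1/Q}2^{-i/4}\le C'2^{-i/8}$.

Now fix $j$. If $\rho(f,f')\le2^{-j}$, then $\rho(\pi_jf,\pi_jf')\le5\cdot2^{-j}$. There are at most $|T_j|^2$ such pairs, so the expected maximum over them is at most $C2^{-j/8}$. Summing along the chains gives
$$\limsup_{n\to\infty}\mathbb E\sup_{\rho(f,f')\le2^{-j}}|G_n(f-f')|\le C2^{-j/8}.$$
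Let $j\to\infty$. ∎

## Appendix B: Proofs of the Lower Bounds

Write $[s]=(q^s-1)/(q-1)$ for the number of one-dimensional subspaces of $\mathbb F_q^s$. Note that $q[s]<[s+1]$.

### Proof of Lemma 3.8

**Two incident subspaces.** Let $1\le e\le r-2$. Let $B$ be the inclusion matrix between the $e$-dimensional and $(e+1)$-dimensional subspaces of $\mathbb F_q^r$. Then $BB^{\mathsf T}$ is $[r-e]$ times the identity plus the adjacency matrix of the Grassmann graph.

The eigenvalues of that connected graph, in decreasing order, are
$$q^{j+1}[e-j][r-e-j]-[j],\qquad0\le j\le\min(e,r-e)$$
(Brouwer, Cohen and Neumaier 1989, Theorem 9.3.3). The two largest eigenvalues of $BB^{\mathsf T}$ are thus $[e+1][r-e]$ and $q[e][r-e-1]$. The second is at most $1/q$ times the first. For a uniformly random incident pair $(V,V')$, it follows that
$$|\operatorname{Cov}(\phi(V),\psi(V'))|\le q^{-1/2}\sqrt{\operatorname{Var}\phi(V)\,\operatorname{Var}\psi(V')}. \tag{6}$$

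**Two parts of a flag.** Let $0=V_0\subset V_1\subset\dots\subset V_M$ be a uniformly random complete flag. Let $A,B,C$ be disjoint subsets of $\{1,\dots,M-1\}$, and write $V_A=(V_i)_{i\in A}$. We claim that all $[0,1]$-valued functions $\phi,\psi$ satisfy
$$|\operatorname{Cov}(\phi(V_A),\psi(V_B)\mid V_C)|\le|A||B|q^{-1/2}. \tag{7}$$

First let $A=\{i\}$ and $B=\{j\}$, with $i<j$. Given $V_C$, the parts of the flag between consecutive indices of $C\cup\{0,M\}$ are independent uniform flags in the corresponding quotient spaces. If an index of $C$ lies between $i$ and $j$, the covariance is zero.

Otherwise, $V_i,V_{i+1},V_j$ form a Markov chain in one quotient space. Replace $\psi(V_j)$ by its conditional expectation given $V_{i+1}$ and apply (6).

For the general case, pick $j\in B$ and use the identity
$$\operatorname{Cov}(\phi,\psi)=\operatorname{Cov}(\phi,\mathbb E[\psi\mid V_j])+\mathbb E\operatorname{Cov}(\phi,\psi\mid V_j),$$
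with every term conditioned on $V_C$. This reduces $(A,B,C)$ to $(A,\{j\},C)$ and $(A,B\setminus\{j\},C\cup\{j\})$. The same reduction applies to $A$, so (7) follows by induction.

**The tree.** Split the leaves after position $t$. Let $w$ be the lowest common ancestor of leaves $t$ and $t+1$. Consider the path from the root to the left child of $w$. Its subspaces form a uniformly random partial flag with at most $J+1$ members.

Mark the last node of the path as *left*. Every other node of the path has one child off the path. Mark that node *left* or *right* according to the side of this child.

The first $t$ leaves are generated from the left nodes, and the remaining leaves from the right nodes. Given the path, the two groups of leaves are independent. The conditional law of each group depends only on the subspaces with its mark.

The covariance of a past event and a future event therefore equals the covariance of two $[0,1]$-valued functions of disjoint parts of a flag. Apply (7). ∎

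### Proof of Theorem 3.9

Let the domain consist of the one-dimensional subspaces of $\mathbb F_q^{d+1}$, which we call points. Let $\mathcal H$ consist of the hyperplanes. The online rule that predicts 1 exactly on the span of the earlier positive examples makes at most $d$ mistakes. Hence $\operatorname{Ldim}\mathcal H\le d$.

For a target hyperplane $U$, generate a subspace tree inside $U$ with $k=1$ and $J=d-2$. Its root $T$ is a hyperplane of $U$. At time $t$, toss an independent fair coin. On heads, output leaf $t$ with label 1. On tails, output an independent uniform point outside $U$ with label 0.

Each example is an equal mixture of a uniform positive point and a uniform negative point. Independent randomization of the coordinates does not increase the mixing coefficients, by (4). For fixed $U$, Lemma 3.8 thus gives $\alpha(1)\le d^2q^{-1/2}$. For large $q$, this is below $\bar\alpha(g)$ for all $g\le2^{d-2}$, so the sequence has the required rate.

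Choose $U$ uniformly, and condition on $T$, the sample and the learner's randomness. Exactly $q+1$ hyperplanes $W$ contain $T$. Their parts $W\setminus T$ partition the points outside $T$ into sets of equal size.

Given $T$, the positive examples carry no information about $U$. Each negative example excludes one hyperplane and has the same likelihood under all the others. Hence $U$ is conditionally uniform on a set $\mathcal C$ of at least $q+1-n$ hyperplanes.

Let $p_W$ be the fraction of $W\setminus T$ that the learner labels 1, and let $\bar p$ be its average over $\mathcal C$. Since $T$ contains at most a $1/q$ fraction of the points of $U$, the risk is at least
$$\frac12\Big(1-p_U-\frac1q\Big)+\frac1{2q}\sum_{W\ne U}p_W.$$
The last sum is at least $(q+1-n)\bar p-1\ge q\bar p-n$. Averaging over $U\in\mathcal C$ gives expected risk at least
$$\frac12-\frac{n+1}{2q}.$$
This is at least $1/3$ for large $q$. Some fixed target $U$ therefore has expected risk at least $1/3$. ∎

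### Proof of Theorem 3.10

Put $J=\lfloor(d-1)/5\rfloor$, $k=2J+1$ and $M=2k+1$. For each $s\in\mathbb Z$, take an independent subspace tree in $\mathbb F_q^M$ with leaves $Y_{s,1},\dots,Y_{s,n}$. Define
$$Z_t=(Y_{t-i+1,i})_{i=1}^n.$$

**Mixing.** The process is stationary. Tree $s$ appears only at times $s,\dots,s+n-1$, so $\alpha(g)=0$ for $g\ge n$.

Fewer than $n$ trees cross any given split. Replace them one at a time by versions whose past and future parts are independent. By Lemma 3.8, each replacement changes the joint probability of a past event and a future event by at most $(J+1)^2q^{-1/2}$. It leaves their separate probabilities unchanged. Hence $\alpha(1)\le n(J+1)^2q^{-1/2}$, and the process has any prescribed rate when $q$ is large.

**Deviation.** Call an $n$-tuple of $k$-dimensional subspaces *scattered* if any two of its coordinates intersect trivially. For each subspace $T$ of dimension $k+J$, let $f_T(z)=1$ when $z$ is scattered and some coordinate of $z$ is contained in $T$. Let $\mathcal F$ consist of these functions.

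The coordinates of $Z_t$ are independent and uniform. Each lies in a fixed $T$ with probability at most $1/q$, so $\bar Pf_T\le n/q$. Two coordinates intersect nontrivially with probability at most $[k]^2/[M]\le1/q$. Thus $Z_1,\dots,Z_n$ are all scattered with probability at least $1-n^3/q$.

On this event, let $T$ be the root of tree 1. Coordinate $t$ of $Z_t$ is $Y_{1,t}\subseteq T$, so $P_nf_T=1$. For large $q$, this gives the stated deviation.

**Dimension.** We give an online learner for $\mathcal F$. It predicts 0 until its first mistake, at a tuple $z$. The target $T$ then contains some coordinate $z_i$. Create one expert for each $i\le n$.

Expert $i$ maintains a subspace $W$, initially $z_i$. It predicts 1 on the scattered tuples that have a coordinate contained in $W$.

Suppose that $z_i\subseteq T$. While $W\subseteq T$, this expert makes no false positive predictions. After a false negative, the current tuple has a coordinate $y\subseteq T$ with $y\not\subseteq W$. This coordinate satisfies
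$$\dim(y\cap z_i)\ge2k-(k+J)=J+1.$$
At most one coordinate of a scattered tuple satisfies this inequality, because two subspaces of dimension $J+1$ inside $z_i$ must intersect nontrivially. The expert can therefore identify $y$ and replace $W$ by $W+y\subseteq T$. It makes at most $J$ mistakes. An expert that finds no such coordinate leaves $W$ unchanged.

Combine the experts by weighted majority with penalty $1/2$. If the best of $n$ experts makes at most $J$ mistakes, this rule makes at most $(J+\log_2n)/\log_2(4/3)$ mistakes (Littlestone and Warmuth 1994). As $n=2^J$, this is at most $5J$. Hence $\operatorname{Ldim}\mathcal F\le5J+1\le d$. ∎

### Proof of Corollary 3.11

For the upper bound, put $\ell=d+\ln(1/\varepsilon)$ and apply Theorem 3.6 with
$$m=\big\lceil C_0(2^d/\varepsilon+\varepsilon^{-2})\ell^2\big\rceil,\qquad g=\big\lceil\tau\big(22d\ln(2m)+\ln(8/\varepsilon)\big)\big\rceil.$$
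For a large universal $C_0$, both $\sqrt{L/m}$ and $\mathbb E\Delta$ are at most $\varepsilon/4$, and $g=O(\tau\ell^2)$. ERM therefore succeeds for every $n\ge mg$. In the realizable case, take $m=\lceil C_02^d\ell^2/\varepsilon\rceil$.

For the first lower bound, repeat each of the $2^{d-2}$ examples from Theorem 3.9 exactly $\tau$ times. This gives a sequence of length $n_1=\tau2^{d-2}$. For $n_1\le n<n_1/(3\varepsilon)$, append $n-n_1$ copies of a new point with label 0, on which all hypotheses vanish.

For $g<\tau$, we have $\alpha(g)\le1/4\le e^{-g/\tau}$. For $g\ge\tau$, we have $\alpha(g)\le d^2q^{-1/2}$, which is at most $e^{-n/\tau}$ for large $q$. The sequence is thus realizable and has the geometric rate. By Theorem 3.9, every learner has expected risk at least $n_1/(3n)>\varepsilon$ for some target. Hence $n^*\ge\tau2^d/(12\varepsilon)$.

For the second lower bound, use a one-point domain and the two constant hypotheses. Draw independent labels with mean $1/2+4\varepsilon$ or $1/2-4\varepsilon$, and repeat each label $\tau$ times. This sequence has the geometric rate.

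With at most $c/\varepsilon^2$ independent labels, Pinsker's inequality puts the two laws within total variation $1/2$. Under one of them, the learner chooses the wrong label with probability at least $1/4$. Its expected excess risk is then at least $2\varepsilon$. Hence $n^*=\Omega(\tau/\varepsilon^2)$. Taking the larger of the two lower bounds completes the proof. ∎
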